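# Relax-and-Compensate Inference with Algebraic Constraints: Computable and Uncomputable Limits

Claude

*Autonomous unpublished manuscript*

## Abstract

RECOIN approximates weighted model integration by relaxing edges of the primal graph and compensating for them with $K$ threshold literals. We ask how large $K$ must be, and what is obtained as $K\to\infty$. We consider bounded models with at most two variables per clause and study the *optimal* compensation, the global maximizer of the Bethe-type objective behind RECOIN's fixed points. Its estimate of the partition function converges as the thresholds become dense. With one relaxed edge the limit is computable. With two it is not: for unweighted formulas on four variables whose volume is exactly 1, no algorithm approximates the limit within any constant factor, and for one such formula the limit is an uncomputable real number. Even when the limit equals the true volume, the number of literals needed to come within a factor of two has no computable bound, however they are placed. For spanning-forest relaxations of a fixed primal graph, the limit is computable if and only if every connected component has at most one cycle.

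## 1 Introduction

Suppose a solver has returned an approximate probability for an event described by linear constraints, and its user wants a better one. A sampler can be given more samples, and concentration bounds say how many. A deterministic solver usually has a resolution parameter, and one would like similar advice on setting it.

For weighted model integration (WMI), Zeng et al. [1] proposed the solver RECOIN. It cuts the cycles of a problem by copying variables, then reweights each copy until it agrees with its original on $K$ threshold literals. They tried $K=2$ and $K=4$, and left larger values to future work. This raises a basic question: *how many compensating literals are enough?* Cutting cycles introduces an error of its own, so we only ask for enough literals to approach what infinitely many would give.

We answer this question for the optimal compensation, which is the usual definition of a Bethe approximation. First, we show that the limit exists, can be approximated from above, and is computable when one edge is relaxed. Second, we show that two relaxed edges can simulate any computation. The limit is then uncomputable, and no computable number of literals suffices. This happens on four variables, where the exact volume takes polynomial time. We make no claim about which fixed point RECOIN's iteration reaches from a given initialization.

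Section 2 fixes the setting, Section 3 states the results, and Section 4 gives the main construction. Section 5 discusses earlier work. Complete proofs are in Appendix A.

## 2 Background

**Notation.** We write $h$ for differential entropy and $D(\tau\|\nu)=\mathbb E_\tau\log(d\tau/d\nu)$ for relative entropy with respect to a finite measure. A real number is *computable* if an algorithm approximates it to any requested precision. It is *upper semicomputable* if an algorithm lists the rationals above it.

**Models.** A model has finitely many real variables, each ranging over a bounded rational interval. It has a CNF formula $\Delta$ of linear real arithmetic with at most two variables per clause, and nonnegative polynomial per-literal weights. All coefficients are rational. The *primal graph* joins variables that share a clause. The indicator of $\Delta$ times the weights is a product of one factor per vertex and one per edge. Its integral is $\mathsf{WMI}(\Delta)$.

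**Relaxation.** To relax an edge $X-Y$, replace $X$ in that edge's factor by a new copy $X'$ with the same range. Relaxing $k$ edges gives pairs $(X_e,X'_e)$, $e=1,\dots,k$, and a relaxed integrand $f$. RECOIN relaxes the edges outside a spanning forest.

**Example 2.1** (The diamond). The diamond has vertices $X_1,X_2,Y_1,Y_2$ and all edges except $X_1-X_2$. Relaxing $X_1-Y_2$ and $X_2-Y_2$ gives this tree:

```
X1 \          / X1'
     Y1 -- Y2
X2 /          \ X2'
```

**Compensation.** A threshold set $\mathcal K$ cuts the range of each copied variable into bins, which its copies share. Up to scale, the weights of the compensating literals multiply to arbitrary positive functions $w_e,w'_e$ that are constant on bins. They define the relaxed and remaining densities

$$p=\frac{f\prod_e w_e(X_e)\,w'_e(X'_e)}{Z^{\rm rel}},\qquad p_e=\frac{w_ew'_e}{Z_e^{\rm rem}}.$$

The weights are a *fixed point* if, for every $e$ and every bin $I$,

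$$\Pr\nolimits_p(X_e\in I)=\Pr\nolimits_p(X'_e\in I)=\int_I p_e. \tag{1}$$

Their *estimate* of $\mathsf{WMI}(\Delta)$ is $Z^{\rm rel}/\prod_eZ_e^{\rm rem}$, following [3].

We compensate each relaxed edge separately, as in [2]. The version in [1] pools several copies of one variable and duplicates its univariate factors. The two versions agree on the diamond instances of Theorems 3.3 and 3.6, where (1) is Equation 2 of [1].

**Definition 2.2** (Optimal compensation). Let $\tau$ be a density on the relaxed variables. Let $b_e$ be the density of $X'_e$ and $b_e^{\mathcal K}$ its average over bins. Call $\tau$ *$\mathcal K$-consistent* if $X_e$ and $X'_e$ have the same bin probabilities for every $e$. With $\lambda$ the Lebesgue measure on the box of the original variables, put

$$F_{\mathcal K}(\tau)=\mathbb E_\tau\log f-D\big(\tau\,\big\|\,\lambda\otimes b_1^{\mathcal K}\otimes\dots\otimes b_k^{\mathcal K}\big),\qquad Z_{\mathcal K}=\sup_{\tau\ \mathcal K\text{-consistent}}e^{F_{\mathcal K}(\tau)}.$$

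When $Z_{\mathcal K}>0$, a maximizer is an *optimal compensation*. We also allow $\mathcal K=\infty$. Then consistency means that $X_e$ and $X'_e$ have the same law, and $b_e^\infty=b_e$.

When the entropies are finite, $F_{\mathcal K}$ has the familiar Bethe form

$$F_{\mathcal K}(\tau)=\mathbb E_\tau\log f+h(\tau)-\sum_e h(b_e^{\mathcal K}). \tag{2}$$

The next proposition adapts the correspondence of [4]. It identifies $Z_{\mathcal K}$ with the estimate of the best fixed point, whose weights may have to tend to $0$ or $\infty$ because of hard constraints.

**Proposition 2.3.** *Let $\mathcal K$ be finite. Every fixed point has estimate at most $Z_{\mathcal K}$. If $Z_{\mathcal K}>0$, there is a sequence of weights along which the errors in (1) tend to zero, the estimates tend to $Z_{\mathcal K}$, and the relaxed densities tend to an optimal compensation.*

## 3 On the limit of compensation

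The *mesh* of $\mathcal K$ is the length of its longest bin. For RECOIN's random thresholds it tends to zero almost surely as $K\to\infty$.

**Proposition 3.1.** *As the mesh tends to zero, $Z_{\mathcal K}\to Z_\infty$. If $Z_\infty>0$, every weak limit point of the corresponding optimal compensations is optimal for $\mathcal K=\infty$. The number $Z_\infty$ is upper semicomputable, uniformly in the model and its relaxation.*

With a single relaxed edge, the limit can also be approached from below.

**Theorem 3.2.** *Suppose one edge is relaxed. Let $\kappa(x,x')$ be the integral of $f$ over all variables except $X_1,X_1'$. Then $Z_\infty$ is the spectral radius of the integral operator with kernel $\kappa$, and it is computable from the model.*

*Sketch of proof.* Each $Z_{\mathcal K}$ is the spectral radius of a discretization of $\kappa$. Norms and traces of powers of $\kappa$ are exact WMI values, and they bound the limit from both sides. See Appendix A.3. $\square$

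The diamond is the smallest graph that needs two relaxed edges.

**Theorem 3.3.** *Given a two-counter machine $M$ and an integer $R\ge2$, one can construct an unweighted formula $\Delta$ on the diamond, relaxed as in Example 2.1, with the following properties. Let $T\le\infty$ be the running time of $M$ from empty counters.*

1. *Up to a null set, the solutions of $\Delta$ form the unit cube. Thus $\mathsf{WMI}(\Delta)=1$ and $\Pr_\Delta(Y_1>1)=0$.*
2. *If $M$ halts, then $Z_\infty=1$. Otherwise $Z_\infty\ge R$.*
3. *If $\mathcal K$ has fewer than $T/4$ thresholds per copied variable, then $Z_{\mathcal K}\ge R$, and every optimal compensation has $\Pr(Y_1>1)\ge0.99$.*

*Sketch of proof.* A solution of the relaxed formula is one inference step, with premises $X_1,X_2$ and a conclusion on $X_1'$ or $X_2'$. Consistency says that every conclusion is used as a premise somewhere else in the distribution. The steps derive facts about ever later configurations of $M$, so this is possible only if the run never ends. A long gap between thresholds lets the distribution hide the end of a finite run. See Section 4 and Appendix A.5. $\square$

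**Corollary 3.4.** *For unweighted formulas of volume 1 on the diamond:*

1. *Deciding whether $Z_\infty\ge2$ is $\Pi^0_1$-complete, and no algorithm approximates $Z_\infty$ within any constant factor.*
2. *There is no computable function $g$ such that every formula with $Z_\infty=1$ has a set $\mathcal K$ of at most $g(|\Delta|)$ thresholds with $Z_{\mathcal K}\le2$.*

*Proof.* Non-halting of two-counter machines is $\Pi^0_1$-complete [12], and Proposition 3.1 gives membership in $\Pi_1^0$. For the second part take $R=3$. Such a $g$ would bound the running time of every halting machine by $4g(|\Delta|)$. $\square$

Together, the two constructions determine the boundary for every primal graph.

**Corollary 3.5.** *Fix a graph $G$ and a relaxation of the edges outside a spanning forest. Then $Z_\infty$ is computable from the model, for models with primal graph $G$, if and only if every connected component of $G$ has at most one cycle.*

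These results exclude one algorithm that works for all formulas. They leave open whether each individual limit is a computable number. That fails too.

**Theorem 3.6.** *There is an unweighted formula on the diamond, relaxed as in Example 2.1, with $\mathsf{WMI}(\Delta)=1$ and $Z_\infty$ an uncomputable real number.*

*Sketch of proof.* The simulated machine approaches an uncomputable number $\alpha$ from below, and consistency keeps certain values above $\alpha$. Moving those values down increases the entropy, so every optimal compensation reaches $\alpha$. Knowing $Z_\infty$ would then let us approach $\alpha$ from above. See Appendix A.7. $\square$

## 4 Computing with two relaxed edges

The simulation faces three obstacles. Clauses have two variables, so two unknown numbers cannot be added. Solutions must have positive volume, so every step is noisy. Finally, only one-dimensional marginals are matched, so the two premises of a step may come from unrelated steps.

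### 4.1 Counting by comparisons

Let $\Lambda=\{\log_2 x:x\in\mathbb Q_{>0}\}$ and $\theta=\log_2(3/2)$. A *register machine* has finitely many states and real registers, initialized in $\Lambda$. In each non-halting state it compares two registers. Depending on the outcome, it jumps to a new state and performs at most one assignment $r_l:=r_{l'}+d$, with $d\in\{0,\pm1,\pm\theta\}$. We write $q_t$ and $r_l(t)$ for its state and registers at time $t=1,2,\dots$.

**Lemma 4.1.** *A counter machine can be effectively simulated by a register machine that takes at least as many steps, halts exactly when it does, keeps all registers in $(-2,2)$, and never compares equal values. Distinct register values at time $t$ differ by at least $2^{-ct}$, for an absolute integer constant $c\geq 1$.*

### 4.2 From rules to formulas

We work on any tree with $N$ edges and exactly four leaves, called *ports*. The inputs are $X_1,X_2$ and the outputs are $X_1',X_2'$. Let $Y_1$ be an interior vertex, and put $B=8N$.

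There are finitely many *types* and *rules*, each numbered from 0. Write the value of a variable as $n+2^{-\xi}$, with $n$ an integer and $\xi>0$. We call $\xi$ its *position*. At a port, $n$ names a type, and the value is called a *token*. At an interior vertex, $n$ names a rule. Type 0 is *blank*. Rule 0, *Idle*, only requires every variable to lie in $(0,1)$.

Every other rule has zero or two non-blank inputs, its *premises*, and one non-blank output, its *conclusion*. The conclusion has an *offset* in $\Lambda$, which is zero unless stated. Its *shifted position* is its position minus the offset. Other variables are not shifted. The rule requires that:

- all interior vertices name this rule, and all ports have the prescribed types;
- shifted positions differ by less than 8 across every edge that does not end in a blank port;
- shifted positions increase along certain oriented edges;
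- optionally, the conclusion's position lies in an open window with endpoints in $\Lambda$.

We write $P\prec Q$ when the path from port $P$ to port $Q$ is oriented. The shifted positions of any two non-blank variables differ by less than $B$. Each rule is included in four variants, with the premises in either order and the conclusion on either output.

An inequality $\xi-\xi'<a$ with $a\in\Lambda$ says that $2^{-\xi'}<2^a2^{-\xi}$. This is a rational linear inequality in two variables. Each requirement is therefore a conjunction of clauses of the form "if this interior vertex names this rule, then this inequality holds on an incident edge." We obtain a CNF formula whose primal graph is the tree.

A rule may also carry a positive integer weight $W$. Weights can be removed at the end by stretching that rule's interval of $Y_1$ to length $W$. Since $Y_1$ is not copied, this changes no $Z_{\mathcal K}$.

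### 4.3 The simulation

Take an integer $L\ge10B$. Tokens about time $t$ will have positions near $tL$. A token $\mathsf{Up}(q,l)$ claims that the state is $q$ and that its own position exceeds $tL+r_l(t)$. A token $\mathsf{Lo}(q,l)$ claims the same state and the opposite inequality. A token $\mathsf{Cert}(q,o)$ claims that the comparison at time $t$ is made in state $q$ and has outcome $o$.

In the table, $l$ ranges over registers and $q$ over non-halting states. The outcome $o$ is "$r_i<r_j$". It leads to state $q'$ and sets $r_l:=r_{l'}+d$, where $l'=l$ and $d=0$ for an unchanged register.

| Rule | Premises | Conclusion | Further requirement |
|---|---|---|---|
| Start | none | $\mathsf{Up}(q_1,l)$ | window $L+r_l(1)+(0,1)$ |
| Start | none | $\mathsf{Lo}(q_1,l)$ | window $L+r_l(1)+(-1,0)$ |
| Test | $\mathsf{Up}(q,i),\ \mathsf{Lo}(q,j)$ | $\mathsf{Cert}(q,o)$ | $\mathsf{Up}\prec\mathsf{Lo}$ |
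| Move | $\mathsf{Up}(q,l'),\ \mathsf{Cert}(q,o)$ | $\mathsf{Up}(q',l)$, offset $L+d$ | first premise $\prec$ conclusion |
| Move | $\mathsf{Lo}(q,l'),\ \mathsf{Cert}(q,o)$ | $\mathsf{Lo}(q',l)$, offset $L+d$ | conclusion $\prec$ first premise |
| Wait | $\mathsf{Clock},\ \mathsf{Cert}(q,o)$ | $\mathsf{Clock}$, offset $L$ | none |

Noise can only weaken a bound, so it never yields a false certificate. A Test also traps its premises between two true register values, which stops positions from drifting away from $tL$. Wait is needed only for part 3 of Theorem 3.3.

## 5 Related Work

Zeng et al. [1] introduced RECOIN, and their Theorem 4.3 treats a single relaxed constraint whose removal disconnects the graph. The link between edge deletion and belief propagation is due to Choi and Darwiche [2, 3], and the variational reading of fixed points to Yedidia et al. [4]. Matching finitely many statistics is the idea of expectation propagation [5]. The spectral formula in Theorem 3.2 is a continuous form of Weiss's analysis of a single loop [6].

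Over finite alphabets, the Bethe partition function is a finite-dimensional maximum and is always computable. For binary pairwise models, Shin [7] and Weller and Jebara [8] study the cost of approximating fixed points and the optimum, respectively. For continuous variables, Gamarnik and Ramanan [9] and Lacker and Zhang [10] prove uniqueness of fixed points for particular families on regular trees. We know of no earlier uncomputability result for the value of a Bethe approximation.

Our construction borrows several ideas. Reading a consistent distribution as many interconnected instances of one model comes from Vontobel's graph covers [11]. Miller [13] used irrational constants to simulate counters in timed automata. Propagating upper and lower bounds is interval arithmetic [14], and Theorem 3.6 uses a Specker sequence [15]. The closest analogue of our conclusion is the theorem of Hochman and Meyerovitch [16] that the entropies of two-dimensional shifts of finite type are exactly the nonnegative upper semicomputable reals. There, a lattice determines which cells communicate. Here, the only communication is the equality of two pairs of marginals.

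## 6 Conclusions

For optimal compensation on spanning forests, one cycle per component leaves the limit computable, and a second cycle makes it uncomputable. Any effective rule for choosing $K$ that guarantees closeness to this limit must therefore use more than the formula's size, the number of variables, the treewidth and the diameter. Two questions remain open. Is every nonnegative upper semicomputable real the limit of some formula? And what can be said about the particular fixed points that RECOIN's iteration selects?

## A Proofs

### A.1 Proposition 2.3

At a fixed point, $b_e^{\mathcal K}=p_e$ and $\mathbb E\log w_e(X_e)=\mathbb E\log w_e(X_e')$. Substitution gives $F_{\mathcal K}(p)=\log Z^{\rm rel}-\sum_e\log Z_e^{\rm rem}$. This proves the first statement.

A *cell* $C$ chooses a bin for each copied variable and each copy. Let $V(C)$ be the integral of $f$ over $C$. Given cell probabilities $P$, the best $\tau$ is proportional to $f$ within each cell. Hence $\log Z_{\mathcal K}$ is the maximum, over consistent $P$, of

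$$\Phi_V(P)=\sum_C P(C)\log\frac{V(C)}{P(C)}+\sum_e\sum_I P_e(I)\log\frac{P_e(I)}{|I|}, \tag{3}$$

where $P_e$ is the marginal of $X'_e$.

Suppose first that $V>0$. We show that any maximizer $P$ is positive. Assume that a variable with $n$ copies has an unused bin $I$. Start from a cell in which every variable shares a used bin with its copies. Let $Q$ be uniform on the $n+1$ cells obtained by moving this variable, or one of its copies, to $I$. Then $Q$ is consistent, and replacing $P$ by $(1-\varepsilon)P+\varepsilon Q$ changes (3) by

$$\Big(1-\frac n{n+1}\Big)\varepsilon\log\frac1\varepsilon+O(\varepsilon),$$

which is positive for small $\varepsilon$. So all bins are used. If some cell were unused, mixing with the uniform law on cells would again gain order $\varepsilon\log(1/\varepsilon)$.

Lagrange multipliers $\eta_e$ for the consistency constraints now give $P\propto V\prod_e w_ew'_e$, with $w_e=e^{\eta_e}$ and $w'_e=b_e^{\mathcal K}e^{-\eta_e}$. This is a fixed point.

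In general, replace the zeros of $V$ by $\delta\in(0,1)$ and take a maximizer $P_\delta$. Its value is at least $\log Z_{\mathcal K}$, so its mass on the altered cells is $O(1/\log(1/\delta))$. The terms $P_\delta(C)\log\delta$ are nonpositive, and the rest of (3) is continuous. Thus, as $\delta\to0$, the values tend to $\log Z_{\mathcal K}$ and a subsequence of $P_\delta$ tends to a maximizer of $\Phi_V$.

Use the weights of $P_\delta$ in the unaltered model. The relaxed cell probabilities are $P_\delta$ conditioned on an event of probability $1-o(1)$. The normalizer $Z^{\rm rel}$ changes by the same factor, and the remaining densities do not change. $\square$

### A.2 Proposition 3.1

The function $f$ is piecewise polynomial. Modify it on a null set so that it is upper semicontinuous.

**Claim A.1.** *Let $\tau_j$ be $\mathcal K_j$-consistent, where either the mesh tends to zero or every $\mathcal K_j$ is $\infty$. Suppose $F_{\mathcal K_j}(\tau_j)\to a>-\infty$. Then every weak limit point $\tau$ has a density, is $\infty$-consistent, and satisfies $F_\infty(\tau)\ge a$.*

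*Proof.* Averaging over bins moves mass by at most the mesh. So $X_e$ and $X'_e$ have the same law $b_e$ under $\tau$, and the averaged marginals converge weakly to it. The term $\mathbb E\log f$ is bounded above and upper semicontinuous. Relative entropy is jointly lower semicontinuous. This gives the inequality, and shows that $D(\tau\|\lambda\otimes\bigotimes_e b_e)<\infty$. The original variables therefore have a density. By consistency so does each $b_e$, and hence so does $\tau$. $\square$

Probability measures on the box are weakly compact. The claim therefore gives $\limsup Z_{\mathcal K}\le Z_\infty$. It also shows that, when $Z_\infty>0$, the optimal compensations for $\mathcal K=\infty$ form a nonempty weakly compact set.

Conversely, let $\tau$ be $\infty$-consistent with $F_\infty(\tau)>-\infty$. The original variables have finite entropy, so each $h(b_e)$ is finite, and

$$F_{\mathcal K}(\tau)=F_\infty(\tau)-\sum_e\big(h(b_e^{\mathcal K})-h(b_e)\big).$$

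Each difference is nonnegative, and it tends to zero by upper semicontinuity of entropy on an interval. Thus $Z_{\mathcal K}\to Z_\infty$. The statement about limit points follows from Claim A.1.

For semicomputability, divide every range into $2^j$ equal parts. On each grid box let $f_j$ be the maximum of $f$ over the closed box, taking the largest value on shared boundaries. These functions are upper semicontinuous and decrease to $f$. Let $U_j$ be the maximum of $e^{F_\infty}$, with $f_j$ in place of $f$, over consistent densities that are constant on grid boxes.

Averaging over grid boxes preserves consistency and does not increase relative entropy, so $U_j\ge Z_\infty$. Apply Claim A.1 to the maximizers with a fixed $f_i$, and then let $i\to\infty$. Monotone convergence gives $\inf_jU_j=Z_\infty$.

The values of $f_j$ are algebraic numbers that can be found by quantifier elimination. After discarding the boxes where $f_j=0$, the number $U_j$ is the maximum of a computable continuous function on a rational polytope, or zero if that polytope is empty. It is therefore computable uniformly in $j$. $\square$

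### A.3 Theorem 3.2

For bins $I,J$, put $A_{IJ}=(|I||J|)^{-1/2}\int_{I\times J}\kappa$. Equation (3) becomes

$$\log Z_{\mathcal K}=\max_P\sum_{I,J}P(I,J)\log\frac{A_{IJ}\,P_1(J)}{P(I,J)},$$

where $P$ ranges over laws with equal marginals. By the classical variational formula for the Perron root of a nonnegative matrix, $Z_{\mathcal K}$ is the spectral radius of $A$.

The matrix $A$ represents $\kappa$ averaged over pairs of bins, and these averages converge to $\kappa$ in the Hilbert–Schmidt norm $\|\cdot\|_2$. The spectral radius is norm-continuous at compact operators [17]. Hence $Z_\infty$ is the spectral radius $\rho$ of $\kappa$.

For $n\ge2$, both $\|\kappa^n\|_2^2$ and $\operatorname{tr}\kappa^n$ are integrals of rational piecewise polynomials over rational polytopes, as is $\|\kappa\|_2^2$. They can be computed exactly. We may assume $\|\kappa\|_2>0$. Gelfand's formula $\rho=\inf_n\|\kappa^n\|_2^{1/n}$ supplies upper bounds.

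The eigenvalues $z_i$ satisfy $\operatorname{tr}\kappa^n=\sum_i z_i^n$ and $\sum_i|z_i|^2\le\|\kappa\|_2^2$ [18]. Therefore $0\le\operatorname{tr}\kappa^n\le\|\kappa\|_2^2\,\rho^{n-2}$. Moreover,

$$\sum_{n\ge2}x^n\operatorname{tr}\kappa^n=\sum_i\frac{z_i^2x^2}{1-z_ix}$$

has a pole at $1/z_i$ for each nonzero $z_i$, so $\limsup_n(\operatorname{tr}\kappa^n)^{1/n}=\rho$. It follows that

$$\rho=\sup_{n\ge3}\big(\operatorname{tr}\kappa^n/\|\kappa\|_2^2\big)^{1/(n-2)},$$

which supplies lower bounds. $\square$

### A.4 Lemma 4.1

Let $\beta=\log_2(5/4)$ and $\gamma=\log_2(7/5)$. Write $\langle x\rangle$ for the representative of $x$ modulo 1 in $(\gamma-1,\gamma]$. Three registers hold the constants $0,\gamma-1,\gamma$. Comparing two of them provides unconditional steps.

Store a counter with value $n$ as $\langle n\theta\rangle$. To increment or decrement it, add $\pm\theta$, compare with the appropriate endpoint, and add $\mp1$ if needed.

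For zero tests we keep two *guards* $g_-<0<g_+$ and a *probe*. Initially $g_-=\beta-\theta$, and both $g_+$ and the probe equal $\beta$. We maintain the following invariant: if any counter has ever held $n\ge1$, then $\langle n\theta\rangle\notin(g_-,g_+)$. A counter is then zero exactly when its register lies between the guards.

Only an increment can break the invariant. After each increment, repeat the following while the counter's register lies between the guards. Advance the probe by $\theta$ modulo 1 and determine its sign. If it is closer to zero than the guard on that side, copy it into that guard. The loop ends because the probe's orbit is dense and $\langle n\theta\rangle\ne0$.

All values stay in $(-2,2)$. Counters and zero lie in $\mathbb Z+\mathbb Z\theta$. The probe and guards lie in $\beta+\mathbb Z+\mathbb Z\theta$, and the endpoints lie in $\gamma+\mathbb Z$. These sets are disjoint by unique factorization. A newly advanced probe also differs from both guards, which are earlier points of its aperiodic orbit. So there are no ties.

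Finally, $2^{r_l(t)}$ is a rational in $(1/4,4)$ whose numerator and denominator are at most $10\cdot3^{t-1}$. This gives the separation bound. $\square$

### A.5 Theorem 3.3

Apply Section 4.3 to the register machine that simulates $M$, with $L=10B$. Give all rules except Idle a weight $W$, to be chosen below. The argument works on every tree of Section 4.2.

Only Idle has equally many blank inputs and outputs. Hence only Idle admits $X_1=X_1'$ and $X_2=X_2'$, which proves part 1.

Call tokens of types $\mathsf{Up},\mathsf{Lo},\mathsf{Cert}$ *facts*. A fact with position $\xi$ is *valid at time $t$* if the run reaches time $t$, the fact's claim about that time is true, and $|\xi-tL|<4B$. For certificates we require $|\xi-tL|<2B$.

The *rank* of a non-blank token is $\xi+2B$ for a certificate and $\xi$ otherwise. In Test, Move and Wait, the conclusion's rank exceeds that of each premise by at least $B$.

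**Claim A.2.** *Under any $\infty$-consistent density supported on the relaxed formula, almost every fact is valid at some time.*

*Proof.* Start produces valid facts. Suppose that a Test or a Move has valid premises. Their positions differ by less than $B$, so their times satisfy $|t-t'|L<9B$ and are equal.

In a Test, the positions $\xi_1,\xi_2$ of the premises satisfy

$$tL+r_i(t)<\xi_1<\xi_2<tL+r_j(t).$$

So the outcome is correct, and the conclusion lies within $B+2\le2B$ of $tL$.

In a Move, the certificate guarantees the correct transition, and the oriented path preserves the upper or lower bound. The shifted conclusion is within $B$ of the certificate. Its position is therefore within $3B+1\le4B$ of $(t+1)L$.

Thus an invalid fact can only be concluded from an invalid premise. Suppose invalid facts have positive mass, and let $a\ge0$ be the essential infimum of their ranks. By consistency, $a$ is the same for inputs and outputs. With positive probability, an output is an invalid fact of rank below $a+B$. One of its premises is then invalid and has rank below $a$, a contradiction. $\square$

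**Claim A.3.** *If $M$ halts, then $Z_\infty=1$.*

*Proof.* Take an $\infty$-consistent density supported on the formula. By Claim A.2, facts have bounded rank. A Clock input lies within $B$ of a certificate, so all non-blank inputs have bounded rank.

If non-blank inputs had positive mass, the essential supremum of output ranks would exceed that of input ranks by at least $B$. This contradicts consistency. So all inputs are blank, all outputs are blank, and only Idle occurs. On the unit cube $F_\infty\le0$, with equality for the uniform density. $\square$

**Claim A.4.** *Suppose that $\mathcal K=\infty$ and $M$ does not halt, or that $\mathcal K$ has fewer than $T/4$ thresholds per copied variable. Then some $\mathcal K$-consistent density $\tau$, supported on rules other than Idle, has $h(\tau)\ge-C$. The constant $C$ depends only on the tree.*

*Proof.* For each step $n$ of the run we define *level $n$*, a collection of $2n+1$ rule instances. It contains the Test at time $n$. For each of the two premises, it contains one Start and the Moves at times $1,\dots,n-1$ that derive that premise, found by tracing its register back through the assignments.

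*Intervals.* Put $\delta_n=2^{-cn}/(4n+1)$. In level $n$, an $\mathsf{Up}$ token for register $l$ at time $t$ receives the position interval

$$tL+r_l(t)+\big((2t-1)\delta_n,\ 2t\delta_n\big).$$

A $\mathsf{Lo}$ token receives the mirror image of this interval about $tL+r_l(t)$. In every level, a certificate at time $t$ receives $tL+(0,1)$. Blank ports receive the whole value range $(0,1)$.

Each relation $P\prec Q$ now holds between entire intervals, with a gap of at least $\delta_n$. Give the interior vertices of the oriented path consecutive subintervals of that gap, each of length $\delta_n/N$. Give the other interior vertices $tL+(0,1)$.

All shifted positions of an instance lie in $tL+(-3,3)$. So the product of its intervals is a box contained in the relaxed formula. In the actual variables, a box of level $n$ has volume at least $2^{-C'n}$, where $C'$ depends only on the tree. Put the uniform density on each box, and split the mass of every instance equally among its four variants.

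*An infinite run.* Give each instance of level $n$ mass $3^{-n}$. Every $\mathsf{Up}$ or $\mathsf{Lo}$ token is produced and consumed within its level, with the same law. Certificates of time $t$ are produced with mass $3^{-t}$. They are consumed by two Moves in each later level, with total mass

$$2\sum_{n>t}3^{-n}=3^{-t}.$$

So non-blank tokens balance, and by the use of variants they balance for each pair $(X_e,X_e')$. Blank tokens carry the remaining mass and all have the same law. After normalization, the mixture is $\infty$-consistent.

*Few thresholds.* For $1\le n\le T$, consider the Clock values with positions in $[nL,(n+1)L+1]$. Each threshold lies in at most two of these ranges, and there are fewer than $T/2$ thresholds in total. So some range, say the $n$-th, contains none.

Keep the levels below $n$ as before and drop those above $n$. Give each instance of level $n$ mass $\sum_{j\ge n}3^{-j}$. Certificates of times below $n$ still balance. Consume those of time $n$ with one Wait instance of the same mass, whose shifted positions all lie in $nL+(0,1)$. Its Clock premise and Clock conclusion fall in the same bin. After normalization, the mixture is $\mathcal K$-consistent.

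*Entropy.* In both cases the total mass before normalization is finite and at least 1. By concavity, $h(\tau)$ is at least the average logarithmic volume of the boxes. This is bounded below because $\sum_n n(2n+2)3^{-n}$ converges. $\square$

Let $S$ be the number of types. Each port ranges over an interval of length $S$, so $h(b_e^{\mathcal K})\le\log S$. In both cases of Claim A.4, Equation (2) gives

$$\log Z_{\mathcal K}\ge\log W-C-2\log S.$$

Let $|\lambda|$ be the volume of the box of the original variables. Every density satisfies

$$F_{\mathcal K}(\tau)\le\Pr\nolimits_\tau(Y_1>1)\log W+\log|\lambda|.$$

Choose $W$ so that the lower bound exceeds both $\log R$ and $0.99\log W+\log|\lambda|$. Together with Claim A.3, this proves parts 2 and 3. Finally, remove the weight by stretching. $\square$

### A.6 Corollary 3.5

The edges of the relaxed forest correspond to the edges of $G$. On a forest, the Markov extension maximizes entropy among laws with given edge marginals. Hence $\log Z_\infty$ is the supremum, over edge laws that agree on shared vertices, of

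$$\sum_v\big(\mathbb E\log f_v+h(X_v)\big)+\sum_{uv}\big(\mathbb E\log f_{uv}-I(X_u;X_v)\big).$$

Here $f_v,f_{uv}$ are the factors and $I$ is mutual information. This expression does not depend on the spanning forest or on which endpoints are copied. It is additive over components. Its supremum is unchanged by adding an edge with factor 1, or an unconstrained variable on $(0,1)$.

If every component has at most one cycle, each has at most one relaxed edge. Exact integration or Theorem 3.2 computes its contribution.

Otherwise $G$ contains one of three subgraphs: three internally disjoint paths with common endpoints, two cycles sharing exactly one vertex, or two disjoint cycles joined by a path. In that subgraph choose two vertices of degree two, on different paths in the first case and on different cycles in the others. Relaxing one edge at each, by copying that vertex, gives a tree with four leaves.

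Apply Appendix A.5 to this tree. Extend the model to $G$ with unconstrained variables on $(0,1)$ and tautological clauses. Computing $Z_\infty$ would then decide halting. $\square$

### A.7 Theorem 3.6

**The machine.** There is a computable, strictly increasing sequence of rationals with an uncomputable limit $\alpha\in(\gamma-1,\gamma)$ [15]. The orbit of $\theta$ is dense, so there are computable positive integers $n_j$ such that $\langle n_j\theta\rangle$ increases strictly to $\alpha$.

Simulate a counter machine that computes the $n_j$ in turn. Add three registers $a,a',a''$, initialized to the first three terms. Whenever a new term is ready, save the old values in spare registers, and advance $a''$, $a'$ and $a$ by one term, in that order. Then

$$a(t)<a'(t)<a''(t)<\alpha\quad\text{for all }t,\qquad a(t)\to\alpha.$$

Increase $c$ so that the separation bound of Lemma 4.1 covers the new initial values. Set $m=c+3$ and $L=(2m+10)B$.

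**The rules.** On the diamond, keep Idle, Start, Test and Move, and add the following rules. The inequalities concern shifted positions. Only Open has a weight, $W$.

| Rule | Premises | Conclusion | Further requirement |
|---|---|---|---|
| Check | $\mathsf{Up}(q,a),\ \mathsf{Lo}(q,a')$ | $\mathsf{Floor}$ | $\mathsf{Up}<Y_1<\mathsf{Lo}$ and $Y_1<Y_2<\mathsf{Floor}$ |
| Open | none | $\mathsf{Bid}_0$ | $Y_1>Y_2>\mathsf{Bid}_0$, window $L+(-3,3)$ |
| Merge ($0\le i<m$) | $\mathsf{Bid}_i,\ \mathsf{Bid}_i$ | $\mathsf{Bid}_{i+1}$ | both premises $>Y_1>Y_2>\mathsf{Bid}_{i+1}$ |
| Pass | $\mathsf{Floor},\ \mathsf{Bid}_m$ | $\mathsf{Bid}_0$, offset $L$ | $\mathsf{Floor}<Y_1<\mathsf{Bid}_m$ and $Y_1>Y_2>\mathsf{Bid}_0$ |

Call the resulting model $\Delta$. As before, $\mathsf{WMI}(\Delta)=1$. No new rule produces a fact, so Claim A.2 still holds.

Consider an $\infty$-consistent density supported on the formula. Almost surely, each Floor lies within $2B$ of some $tL$, and each $\mathsf{Bid}_i$ lies within $(i+3)B$ of some $tL$. Call $t$ the token's *time*, and its position minus $tL$ its *height*. By the choice of $L$, all shifted positions in an instance of a new rule have the same nearest multiple of $L$. This gives each such instance a time, and each of its non-blank variables a height.

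Let $\mu$ be the probability of Open. Each Merge halves the mass of bids. So Check and Pass at time $t$ each have probability $\mu2^{-mt}$. If $\mu=0$, there are no bids.

**Claim A.5.** *Almost every bid has height at least $\alpha$.*

*Proof.* Order the pairs $(t,i)$ lexicographically. Every bid is consumed by a rule whose conclusion is a lower bid at the next pair. Thus the essential infimum of bid heights is nonincreasing along this order.

By Check and Claim A.2, a Floor at time $t$ has height above $a(t)$. By Pass, so does each $\mathsf{Bid}_m$ at time $t$. Now let $t\to\infty$. $\square$

**Claim A.6.** *For large $W$, every optimal compensation has $\mu>0$.*

*Proof.* The objective is $\mu\log W$ plus a term that is independent of $W$ and bounded above. It suffices to exhibit one consistent density with $\mu>0$ and finite objective.

Give Open mass 1 and the Merges their forced masses. Give Check and Pass at time $n$ mass $\nu_n=2^{-mn}$. Give the Test at time $t$ mass

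$$\sigma_t=2\sum_{n>t}3^{n-t-1}\nu_n.$$

Derive the premises of each Test and Check as in Claim A.4, using the mass of that Test or Check. We have $\sigma_t=3\sigma_{t+1}+2\nu_{t+1}$ and $\sigma_t\to0$. Hence $\sigma_t=2\sum_{n>t}(\sigma_n+\nu_n)$, so certificates balance.

Give Floors the height interval $(1,2)$, and give $Y_2$ in Check the interval $(1/2,1)$. Give bids at the $j$-th pair $(t,i)$ the interval $2+(4^{-j},2\cdot4^{-j})$. The other interior variables fit in the gaps between these intervals, or in $(5/2,3)$ for Open.

Masses decay geometrically with the level, while logarithmic volumes decrease at most linearly. The normalized mixture therefore has finite entropy. $\square$

Fix such a $W$.

**Claim A.7.** *In every optimal compensation, the essential infimum $s$ of bid heights equals $\alpha$.*

*Proof.* Suppose $s>\alpha$, and take $0<\delta<(s-\alpha)/2$. Define a continuous map $\varphi_t$ to be the identity up to $a'(t)$, translation by $-\delta$ from $s$ onward, and affine in between. It is increasing and 1-Lipschitz.

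Its middle slope is $1-\delta/(s-a'(t))\ge1/2$. Since $s-a'(t)>a''(t)-a'(t)\ge2^{-ct}$, we have

$$\log\varphi_t'\ge-2\delta\,2^{ct}.$$

In each instance of a new rule at time $t$, apply $\varphi_t$ to the heights of all non-blank variables. This preserves the orderings, the bounds on differences, and the window of Open.

It also preserves consistency. Every bid moves by $-\delta$, and a Floor moves in the same way where it is produced and where it is consumed. The premises of Check lie below $a'(t)$ and do not move.

The transformation is injective, so the entropies in (2) change by expected log-Jacobians. The contributions of the two outputs cancel. Each transformed variable among $X_1,X_2,Y_1,Y_2$, at height $y$, contributes

$$\big(y-\varphi_t(y)\big)\log2+\log\varphi'_t(y).$$

The first term is nonnegative. In the first Merge at time 1, which has probability $\mu/2$, it equals $\delta\log2$ for all four variables. The second term can be nonzero only for $Y_2$ in Check and for the Floor in Pass. The objective therefore increases by at least

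$$2\mu\delta\log2-4\mu\delta\sum_{t\ge1}2^{(c-m)t}=\mu\delta\Big(2\log2-\frac47\Big)>0.$$

This contradicts optimality. $\square$

For $r\in\Lambda\cap(-1,1)$ and $n\ge1$, let $\Delta_{r,n}$ be the model that also forbids input bids of time at most $n$ with height in $(-L/2,r)$. This adds finitely many rational clauses. We show that

$$r>\alpha\iff Z_\infty(\Delta_{r,n})<Z_\infty(\Delta)\ \text{ for some }n. \tag{4}$$

If $r\le\alpha$, the new clauses exclude no consistent density, by Claim A.5.

Suppose $r>\alpha$ and the two values agree for every $n$. Optimal compensations of $\Delta_{r,n}$ are then optimal for $\Delta$. By Claim A.1, they have a weak limit point that is also optimal for $\Delta$. It gives no mass to any of the forbidden open sets, so its bids have height at least $r$. This contradicts Claim A.7 and proves (4).

If $Z_\infty(\Delta)$ were computable, Proposition 3.1 would make the right side of (4) semidecidable. We could then approach $\alpha$ from above as well as from below, so $\alpha$ would be computable. Hence $Z_\infty(\Delta)$ is uncomputable. Removing the weight by stretching completes the proof. $\square$
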